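# The Average Width of Simultaneous Intervals from a Fixed Number of Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running an estimator $J$ times gives confidence intervals for $k$ targets without a variance formula, but the Student–Bonferroni critical value grows like $k^{1/(J-1)}$. We ask how much of this growth every valid procedure must pay. For Gaussian chain outputs with unknown covariance, the minimax average width corresponds to a critical value of order $k^{1/J}$, as if there were one more chain. It is attained by correcting for fewer than $k$ comparisons and imposing a pooled minimum width. More generally, we determine the minimax width in every symmetric norm, up to universal constants, for all $k$, all $J$, and all confidence levels of at least 90%. When $J$ and $k$ diverge at any relative rate, we also obtain the leading constant: in the $\ell_p$ norm, the optimum is Student–Bonferroni with $p$ additional degrees of freedom. For the tree reports used in locally private quantile inference, knowing the score correlation changes neither the Student exponent nor the minimax exponent.

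## 1 Introduction

With eight restarted chains and 127 private quantiles, the Student–Bonferroni intervals of Liu and Hu (2026) have average width 0.597. Their Student–Wishart calibration, which uses the public score correlation, lowers this only to 0.590, while their three-cohort method reaches 0.357. They show that the Bonferroni critical value for $J$ chains and $k$ targets has order $k^{1/(J-1)}$. That rate belongs to one calibration. We ask how small the average width can be when any function of the $J$ chain outputs is allowed.

Repeated or split runs are attractive in stochastic approximation because they avoid estimating an asymptotic covariance (Su and Zhu, 2023; Zhu et al., 2026). For quantiles, they avoid estimating the density at each target. The difficulty is that the $k$ standard errors are then unknown and may be very different. Among many noisy coordinates, one can have a small sample variance by chance. The classical remedy multiplies every sample standard deviation by the same large number (Dunn, 1958).

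Sharing variance information across coordinates is familiar from experiments with few replicates. Tusher et al. (2001) add a common constant to each standard error. Smyth (2004) gains degrees of freedom from a prior on the variances, and Hwang et al. (2009) construct empirical Bayes intervals. These methods do not guarantee simultaneous coverage at every covariance matrix. Kropf and Läuter (2002) and Westfall et al. (2004) retain exact familywise error control by ordering or weighting tests according to their total sums of squares. We use their invariance argument. For intervals, however, those sums depend on the unknown means and cannot be computed.

Other work controls different measures of width. Arlot et al. (2010) obtain nonasymptotic confidence balls under unknown dependence; in the maximum norm these give all coordinates a common width. A recent preprint (arXiv:2612.47154) determines how fast the dimension may grow with the number of observations if every interval is to match its known-covariance benchmark. To our knowledge, the minimax average width with few replicates has not been determined.

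We work in the Gaussian block model of Liu and Hu (2026, Section 4). The chain outputs are
$$
W_1,\ldots,W_J\ \overset{\text{i.i.d.}}{\sim}\ N_k(\theta,\Sigma),\qquad J\ge2,
$$
where $\Sigma$ has positive diagonal and may be singular. A band of intervals $\mathcal I_1,\ldots,\mathcal I_k$ is *honest* if
$$
\mathbb P_{\theta,\Sigma}\{\theta_j\in\mathcal I_j\text{ for all }j\le k\}\ge1-\alpha
\qquad\text{for all }(\theta,\Sigma).
$$

We first construct an honest band whose average width has order $k^{1/J}$ times the average estimated standard error. For fixed $J$ and large $k$, its total length is smaller than that of Student–Bonferroni on every sample, by a factor that diverges with $k$. We then prove that no honest band improves on this order, even if it is randomized or recentered. Both arguments extend to every symmetric norm of the widths, without logarithmic losses.

Section 2 defines the criterion and the band. Section 3 gives the minimax order and the leading constant. Section 4 treats the public tree correlation, Section 5 evaluates the bound numerically, and Section 6 discusses what remains open. All proofs are in the appendices.

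## 2 Reduced multiplicity and a pooled floor

### 2.1 Effective critical values

Put $\nu=J-1$. Let $\overline W$ be the mean of the outputs, and let $s=(s_1,\ldots,s_k)$ collect their sample standard deviations, computed with divisor $\nu$. Write $t_d(\delta)$ for the two-sided Student critical value with $d$ degrees of freedom and error probability $\delta$.

A band may have arbitrary centers and may be randomized. Denote the half-length of $\mathcal I_j$ by $w_j/\sqrt J$. We measure $w=(w_1,\ldots,w_k)$ in a *symmetric norm* $\|\cdot\|$, meaning a norm invariant under permutations and sign changes of the coordinates. The $\ell_1$ norm measures average width. Euclidean length is written $|\cdot|$.

The *effective critical value* of a band and its minimax value are
$$
c(\mathcal I)=\inf\Bigl\{c:\ \inf_{\theta,\Sigma}\mathbb P_{\theta,\Sigma}(\|w\|\le c\|s\|)\ge\tfrac12\Bigr\},
\qquad
c^*=\inf_{\mathcal I\text{ honest}}c(\mathcal I).
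\tag{2.1}
$$
Thus $c(\mathcal I)$ is the worst-case median of $\|w\|/\|s\|$. Student–Bonferroni has $c(\mathcal I)=t_\nu(\alpha/k)$ in every norm. Our upper bounds on the ratio hold for every sample, so the median matters only for the lower bounds.

### 2.2 The floored band

Let $\varphi(m)$ be the norm of a vector with $m$ ones and $k-m$ zeros. For an integer $0\le m<k$, use the intervals $\overline W_j\pm w_j/\sqrt J$ with
$$
w_j=\max\Bigl\{t_\nu\Bigl(\frac{\alpha}{2m}\Bigr)s_j,\ \frac{\kappa\|s\|}{\varphi(m+1)}\Bigr\},
\qquad
\kappa=\sqrt\nu\Bigl(1+\frac1\nu\Bigr)\Bigl(\frac2\alpha\Bigr)^{1/\nu}.
\tag{2.2}
$$
The first term is omitted when $m=0$.

**Proposition 2.1 (Finite-sample coverage).** *For every symmetric norm and every $0\le m<k$, the band (2.2) is honest. On every sample,*
$$
\|w\|\le\Bigl\{t_\nu\Bigl(\frac{\alpha}{2m}\Bigr)+\kappa\,\frac{\varphi(k)}{\varphi(m+1)}\Bigr\}\|s\|.
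\tag{2.3}
$$

The proof ranks the coordinates by the unobserved sums $\sum_b(W_{bj}-\theta_j)^2$. Each Student statistic keeps its distribution given this ranking, so the top $m$ coordinates need a correction for only $m$ comparisons. The pooled floor covers all the others. Every coordinate receives the larger of the two widths, so the ranking never has to be known.

## 3 Theoretical guarantees

Throughout, $0<\alpha\le0.1$.

### 3.1 The minimax order

Define the effective number of comparisons by
$$
m_*=\max\{1\le m\le k:\ m^{1/\nu}\varphi(m)\le\varphi(k)\}.
\tag{3.1}
$$

**Theorem 3.1 (Minimax width in every symmetric norm).** *There is a universal constant $\gamma_0>0$ such that, for all $k\ge1$, $J\ge2$, $0<\alpha\le0.1$, and every symmetric norm,*
$$
\gamma_0\Gamma\le c^*\le10\,\Gamma,
\qquad
\Gamma=\Bigl(\frac{m_*}{\alpha}\Bigr)^{1/\nu}\sqrt{\min\{\nu,\log(k/\alpha)\}}.
$$
*The upper bound is achieved by Student–Bonferroni if $k=1$ or $\nu\ge\log(k/\alpha)$, and by (2.2) with $m=m_*$ otherwise.*

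By Markov's inequality, the same order holds if the median in (2.1) is replaced by the mean.

The least favorable configuration explains (3.1). Start with $k$ unit scales and enlarge $m$ of them to $m^{1/\nu}$. When $m\le m_*$, this at most doubles the norm. With constant probability, one enlarged coordinate still shows an ordinary sample standard deviation. It cannot be identified, so most of the ordinary intervals must be wide enough to cover its error.

Substituting $\varphi(m)=m^{1/p}$ and $\varphi(m)=\min(m,l)$ gives the following rates.

**Corollary 3.2 (A fixed number of chains).** *Fix $J$ and $\alpha$. In the $\ell_p$ norm, $1\le p\le\infty$,*
$$
c^*\asymp k^{1/(J-1+p)}.
$$
*In particular, $c^*\asymp k^{1/J}$ for average width. For the average of the $l$ largest widths, $c^*\asymp l^{1/J}$ uniformly over $k\ge l$.*

### 3.2 The leading constant

The exponent in Corollary 3.2 is that of a Student quantile with $p$ additional degrees of freedom. This description becomes asymptotically exact once the number of chains grows, however slowly.

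**Theorem 3.3 (Additional degrees of freedom).** *Fix $\alpha$ and $1\le p<\infty$, and use the $\ell_p$ norm. As $\min(J,k)\to\infty$,*
$$
\frac{c^*}{t_{J-1+p}(\alpha/k)}\longrightarrow1.
$$
*The same limit holds if $\Sigma$ is known to be diagonal. Moreover,*
$$
\frac{t_\nu(\alpha/k)}{c^*}\sim k^{p/\{\nu(\nu+p)\}}.
\tag{3.2}
$$

Thus Student–Bonferroni is asymptotically minimax, including the constant, exactly when $J/\sqrt{\log k}\to\infty$. Its critical value matches the known-variance value $\sqrt{2\log k}$ only when $J/\log k\to\infty$. Between these scales the Student penalty is real, and no pooling rule reduces it in the worst case.

## 4 Calibration with the public tree correlation

Private quantile chains come with extra information. In the block approximation, $\Sigma=DRD$, where the score correlation $R$ is public and the positive diagonal matrix $D$ involves the unknown reciprocal densities. Let $c^*(R)$ denote (2.1) when both coverage and width are assessed only in this submodel. Let $c_{\rm SW}(R)$ be the Student–Wishart critical value, that is, the $(1-\alpha)$ quantile of $\max_j\sqrt J|\overline W_j-\theta_j|/s_j$. Liu and Hu (2026) note that its rate depends on $R$, but do not derive the rate for their reports.

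We recall those reports. The $k$ thresholds cut the line into $k+1$ cells, which are the first leaves of a complete binary tree of height $H=\lceil\log_2(k+1)\rceil$. A user picks a level uniformly from $\{1,\ldots,H\}$ and releases an independent bit $B_v$ for each node $v$ at that level. Its success probability is $1/2$ if the user's cell lies below $v$, and $q_\varepsilon=(e^\varepsilon+1)^{-1}$ otherwise. Set $\psi_v=H(B_v-q_\varepsilon)/(1/2-q_\varepsilon)$ on the chosen level and $\psi_v=0$ elsewhere.

Let $\mathcal D_r^-$ and $\mathcal D_r^+$ consist of the maximal nodes contained in the first $r$ leaves and in the remaining leaves, respectively. The score at threshold $r$ is
$$
S_r=\omega_r\sum_{v\in\mathcal D_r^-}\psi_v+(1-\omega_r)\Bigl(1-\sum_{v\in\mathcal D_r^+}\psi_v\Bigr),
\qquad \omega_r\in[0,1].
$$
Both the balanced and the fused decoder have this form. Let $R_k$ be the correlation matrix of $(S_1,\ldots,S_k)$.

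**Theorem 4.1 (Tree-score correlation).** *Fix $J$, $\varepsilon$, $\alpha$, and $1\le p<\infty$, and use the $\ell_p$ norm. As $k\to\infty$, uniformly over the weights and the data distribution,*
$$
c_{\rm SW}(R_k)\asymp k^{1/(J-1)},
\qquad
\frac{k^{1/(J-1+p)}}{(\log k)^{J/2}}\lesssim c^*(R_k)\lesssim k^{1/(J-1+p)}.
$$

Student–Wishart therefore improves on Student–Bonferroni by at most a constant factor for these reports. The floored band ignores the correlation and attains the optimal exponent.

The lower bounds allow arbitrary coordinate scales. They do not apply when the densities are assumed comparable or uniformly smooth across the grid, as in the three-cohort theory. Comparable scales can also be exploited without assuming them. Intersect the band of Theorem 3.1 with (2.2) for $m=0$ and the maximum norm, using error probability $\alpha/2$ for each. For fixed $J$ and $\alpha$, the result keeps the minimax order and also satisfies $w_j\lesssim\max_i s_i$.

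## 5 Numerical comparison

Table 1 evaluates (2.3) for average width. The entries come from Student quantiles and involve no simulation. In each row, the floored band has smaller total length on every sample.

**Table 1.** Effective critical values for average width at $\alpha=0.05$, rounded to integers.

| $J$ | $k$ | Student–Bonferroni | $m$ | Bound (2.3) |
|---:|---:|---:|---:|---:|
| 2 | 127 | 1617 | 19 | 992 |
| 2 | $10^4$ | 127324 | 176 | 9002 |
| 3 | $10^4$ | 447 | 1215 | 331 |
| 3 | $10^6$ | 4472 | 26200 | 1536 |
| 4 | $10^6$ | 353 | 110000 | 285 |

The gain has order $k^{1/\{J(J-1)\}}$, so it matters mainly for very few chains. At $J=8$ and $k=127$, (2.3) does not improve on Student–Bonferroni. For eight chains the main message is the lower bound: no procedure reduces the exponent $1/7$ below $1/8$.

## 6 Concluding remarks

With unrestricted scales, a fixed number of chains forces polynomial growth of the average width. The exponent is $1/J$, and a Bonferroni correction for about $k^{1-1/J}$ comparisons, combined with a pooled floor, attains it.

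We have not found the leading constant at fixed $J$ or the exact logarithmic factor in Theorem 4.1. All results concern the Gaussian block model. Applying them to actual private chains on a growing grid requires an approximation accurate enough to control unusually small sample variances.

## Proof organization

Appendix A proves coverage, using the conditioning argument of Kropf and Läuter (2002). Appendix B proves Theorem 3.1; its first lemma is a version of the classical diffuse-prior reduction to invariant rules (Kiefer, 1957). Appendices C and D prove Theorems 3.3 and 4.1.

We use Anderson's (1955) inequality: a centered Gaussian vector is at least as likely to lie in a symmetric convex set as in any translate of it. Consequently, increasing its covariance cannot increase the probability of such a set. We also use $\mathbb E\|G\|_{\rm op}\le\sqrt a+\sqrt b$ for an $a\times b$ standard Gaussian matrix (Davidson and Szarek, 2001).

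An orthogonal transformation of the outputs gives $Z=\sqrt J(\overline W-\theta)$ and a $\nu\times k$ residual matrix $Y$. The vector $Z$ and the rows of $Y$ are independent $N_k(0,\Sigma)$ vectors. The data are equivalent to $(\overline W,Y)$, and the columns of $Y$ satisfy $|Y_j|=\sqrt\nu\,s_j$.

## A Tail Bounds and Coverage

Write $\Psi(x)=\mathbb P\{|N(0,1)|>x\}$.

**Lemma A.1 (Normal and Student tails).** *For each $\eta>0$ there is $b_\eta>0$ such that, for $x\ge0$, $d>0$, and $0<\delta<1$,*
$$
b_\eta e^{-(1+\eta)x^2/2}\le\Psi(x)\le e^{-x^2/2},
\qquad \Psi(\sqrt\nu)\ge4^{-\nu},
\tag{A.1}
$$
$$
\frac{d}{1+\eta}\{(b_\eta/\delta)^{2/d}-1\}\le t_d(\delta)^2\le d(\delta^{-2/d}-1).
\tag{A.2}
$$

*Proof.* Craig's (1991) formula is
$$
\Psi(x)=\frac2\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2u)}\,du.
$$
The upper bound is immediate, and restricting to $\sin^2u\ge(1+\eta)^{-1}$ gives the lower bound. Jensen's inequality gives $\Psi(\sqrt\nu)\ge\Psi(1)^\nu\ge4^{-\nu}$. For (A.2), insert these bounds in $\delta=\mathbb E\Psi\{t_d(\delta)\sqrt{\chi_d^2/d}\}$ and use $\mathbb Ee^{-a\chi_d^2/2}=(1+a)^{-d/2}$. ∎

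*Proof of Proposition 2.1.* Let $X_j=(Z_j,Y_j)\in\mathbb R^J$ and $\rho_j=|X_j|$. Applying one orthogonal transformation to all the $X_j$ preserves their joint law and leaves $\rho=(\rho_1,\ldots,\rho_k)$ unchanged. Hence each $X_j/\rho_j$ is uniform on the sphere conditional on the whole vector $\rho$. Work under this conditional law.

Each $T_j=Z_j/s_j$ has the $t_\nu$ distribution. With probability at least $1-\alpha/2$, the $m$ coordinates with the largest radii all satisfy $|T_j|\le t_\nu\{\alpha/(2m)\}$. Ties are broken by index.

Next put $V_j=|Y_j|/\rho_j=(1+T_j^2/\nu)^{-1/2}$. The upper bound in (A.2) gives $\mathbb P(V_j\le x)\le x^\nu$, and therefore $\mathbb E(z-V_j)_+\le z^{\nu+1}/(\nu+1)$.

Choose $b$ of dual norm one with $\langle b,\rho\rangle=\|\rho\|$. Sign invariance allows $b\ge0$. Then
$$
\sqrt\nu\,\|s\|\ge\sum_jb_j\rho_jV_j=\|\rho\|\,\overline V,
$$
where $\overline V$ is a convex combination of the $V_j$ whose weights are fixed by $\rho$. Take $x=\sqrt\nu/\kappa$ and $z=(1+1/\nu)x$. Markov's inequality and convexity give
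$$
\mathbb P(\overline V\le x)\le\frac{\mathbb E(z-\overline V)_+}{z-x}
\le\frac{z^{\nu+1}}{(\nu+1)(z-x)}=z^\nu=\frac\alpha2.
$$
Outside this event, $\|\rho\|\le\kappa\|s\|$. A symmetric norm is monotone in the absolute values of the coordinates, so every index outside the top $m$ satisfies
$$
|Z_j|\le\rho_j\le\frac{\|\rho\|}{\varphi(m+1)}\le\frac{\kappa\|s\|}{\varphi(m+1)}.
$$
This proves coverage. Monotonicity and the triangle inequality give (2.3). ∎

## B The Minimax Order

**Lemma B.1 (Reduction to centered intervals).** *Let $c>c^*$, and let $\mathcal S$ be a bounded set of covariance matrices in the model. There are an independent random element $U$ with a fixed law and a rule $w=w(Y,U)$ such that, for all $\Sigma\in\mathcal S$,*
$$
\mathbb P_\Sigma(|Z_j|>w_j\text{ for some }j)\le\alpha,
\qquad
\mathbb P_\Sigma(\|w\|\le c\|s\|)\ge\tfrac12.
\tag{B.1}
$$
*The same holds in a submodel with known correlation, for $c>c^*(R)$.*

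*Proof.* Choose $r<1$ and an honest band with $c(\mathcal I)<rc$. Let $\widetilde w$ be its scaled half-lengths. Choose $L$ with $\Sigma\preceq(1-r^2)LI$ on $\mathcal S$. Given $\Sigma$, place the prior $N_k(0,LI-\Sigma)$ on $\sqrt J\theta$.

Then $\sqrt J\,\overline W\sim N_k(0,LI)$, independently of $Y$. Let $U$ consist of this vector and the band's randomization. Its law does not depend on $\Sigma$. Conditional on $(Y,U)$, the vector $\sqrt J\theta$ is Gaussian with covariance $\Sigma-\Sigma^2/L\succeq r^2\Sigma$.

By Anderson's inequality, the conditional coverage is at most the $N_k(0,r^2\Sigma)$ probability of $\prod_j[-\widetilde w_j,\widetilde w_j]$. Average over $(Y,U)$ and set $w=\widetilde w/r$. This gives the first inequality in (B.1), with $U$ now generated independently of $(Z,Y)$. The second follows by averaging the width guarantee over the prior. ∎

Call the first event in (B.1) a *miss*. Both inequalities persist when $\Sigma$ is drawn from a prior on $\mathcal S$. We use three further facts.

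1. Averaging over permutations gives $\varphi(l)\ge(l/k)\varphi(k)$. Hence
$$
\#\{j:w_j>\tau\}\le\frac{k\|w\|}{\tau\varphi(k)}.
\tag{B.2}
$$
2. Suppose one of two types has prior probability $\pi_0$, and its likelihood ratio against the other is at least $\gamma$, where $\gamma\le1$. Its posterior probability is then at least
$$
\frac{\pi_0}{\pi_0+(1-\pi_0)/\gamma}\ge\pi_0\gamma.
\tag{B.3}
$$
3. If the probabilities of independent events sum to at least $x$, their union has probability at least $1-e^{-x}$.

*Proof of Theorem 3.1.* We begin with the upper bound. If $\nu\ge\log(k/\alpha)$, then (A.2) and convexity give $t_\nu(\alpha/k)^2\le(e^2-1)\log(k/\alpha)$, which suffices.

Otherwise $\Gamma=\sqrt\nu(m_*/\alpha)^{1/\nu}$, and the case $k=1$ follows from (A.2). For $k\ge2$ we have $m_*<k$ and
$$
\frac{\varphi(k)}{\varphi(m_*+1)}<(m_*+1)^{1/\nu}\le2m_*^{1/\nu}.
$$
Also $\kappa\le4\sqrt\nu\,\alpha^{-1/\nu}$ and $t_\nu\{\alpha/(2m_*)\}\le2\Gamma$. Thus the factor in (2.3) is at most $10\Gamma$.

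For the lower bound, fix $c>c^*$ and apply Lemma B.1 to a bounded set containing all the matrices used below. Constants implied by $\gtrsim$ in this proof are universal. Put
$$
\Lambda_0=\alpha^{-1/\nu}/50.
$$
For $\Lambda\ge1$, the density of $N_\nu(0,\Lambda^2I)$ is everywhere at least $\Lambda^{-\nu}$ times the standard Gaussian density.

*Step 1: equal scales.* Take $\Sigma=\Lambda^2\mathbf 1\mathbf 1^\top$. At $\Lambda=1$, Markov's inequality gives $\mathbb P(s_1>2)\le1/4$. By (B.1), $\min_jw_j\le2c$ with probability at least $1/4$. The density comparison and the independence of $Z$ therefore give
$$
\alpha\ge\tfrac14\Lambda^{-\nu}\Psi(2c/\Lambda),
\qquad\Lambda\in\{1,\max(1,\Lambda_0)\}.
$$
Taking $\Lambda=1$ yields $c\gtrsim\sqrt{\log(1/\alpha)}$. If $\Lambda_0\ge1$, then $\Psi(2c/\Lambda_0)\le4\cdot50^{-\nu}<4^{-\nu}$, so (A.1) yields $c\ge\Lambda_0\sqrt\nu/2$.

Now take $\Sigma=I$. Gaussian concentration gives $\mathbb E\max_js_j\le b$, where $b=1+\sqrt{2\log k/\nu}$. With probability at least $1/4$ we have $\|w\|\le4cb\varphi(k)$. On this event, (B.2) gives at least $k/2$ indices with $w_j\le8cb$. Hence
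$$
\alpha\ge\tfrac14\{1-e^{-k\Psi(8cb)/2}\},
$$
which implies $\Psi(8cb)\le2/k$. For $k\ge4$ this gives $c\gtrsim\sqrt{\min(\nu,\log k)}$. For $k\le3$, that conclusion already follows from $c\gtrsim\sqrt{\log(1/\alpha)}$.

Considering $\Lambda_0\ge1$ and $\Lambda_0<1$ separately, we obtain
$$
c\gtrsim\alpha^{-1/\nu}\sqrt{\min\{\nu,\log(k/\alpha)\}}.
$$
This proves the theorem when $m_*^{1/\nu}<2000$.

*Step 2: hidden large coordinates.* Suppose $m_*^{1/\nu}\ge2000$, and set
$$
M=m_*^{1/\nu}/1000\ge2,\qquad \pi_0=m_*/(40k).
$$
Independently for each $j$, let $\beta_j=M$ with probability $\pi_0$ and $\beta_j=1$ otherwise. Draw $a_j$ uniformly from the ball of radius $\beta_j$ in $\mathbb R^{2\nu}$, and take $\Sigma_{ij}=\langle a_i,a_j\rangle$. We may write
$$
Y_j=Ga_j,\qquad Z_j=\langle g,a_j\rangle,
$$
where $G\in\mathbb R^{\nu\times2\nu}$ and $g\in\mathbb R^{2\nu}$ are independent and standard Gaussian. Let $P$ project onto the row space of $G$, and put $P^\perp=I-P$. Given $G$, observing $Y_j$ is equivalent to observing $Pa_j$.

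By Markov's inequality, each of the events $\#\{j:\beta_j=M\}>m_*/2$ and $\|G\|_{\rm op}>50\sqrt\nu$ has probability at most $1/20$. Outside them, at least $k/2$ indices have $|Pa_j|\le1$, and (3.1) gives
$$
\|s\|\le50\{\varphi(k)+M\varphi(m_*)\}\le100\varphi(k).
$$
By (B.1) and (B.2), the event
$$
\mathcal B=\{\text{at least }k/4\text{ indices satisfy }|Pa_j|\le1\text{ and }w_j\le400c\}
$$
has probability at least $2/5$. It is determined by $(G,Y,U)$.

Condition on $(G,g,Y,U)$. The pairs $(\beta_j,a_j)$ remain independent. Given $\beta_j$, the density of $Pa_j$ on the row space is $\beta_j^{-\nu}f(x/\beta_j)$, where $f(x)\propto(1-|x|^2)_+^{\nu/2}$. Since $f(x/M)\ge f(x)$, (B.3) shows that $\beta_j=M$ has conditional probability at least $\pi_0M^{-\nu}$.

Suppose that $\beta_j=M$ and $|Pa_j|\le1$. Then $P^\perp a_j$ is uniform on a $\nu$-dimensional ball of radius $r\ge M/2$. For any unit vector $e$ in that subspace, the cap $\{\langle e,x\rangle\ge r/2\}$ contains a ball of radius $r/4$, so it has probability at least $4^{-\nu}$. Choose $e=\pm P^\perp g/|P^\perp g|$, with the sign of $\langle g,Pa_j\rangle$. On this cap, $|Z_j|\ge M|P^\perp g|/4$.

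It follows that, on $\mathcal B\cap\{M|P^\perp g|>1600c\}$,
$$
\mathbb P(\text{miss}\mid G,g,Y,U)
\ge1-\exp\Bigl\{-\frac{k\pi_0}{4(4M)^\nu}\Bigr\}
=1-e^{-250^\nu/160}\ge\frac34.
\tag{B.4}
$$
The variable $|P^\perp g|^2$ is $\chi_\nu^2$ and independent of $(G,Y,U)$. Chernoff's bound gives
$$
\mathbb P(\chi_\nu^2\le\nu/16)\le(e^{15/16}/16)^{\nu/2}<\tfrac12.
$$
If $1600c<M\sqrt\nu/4$, the miss probability would be at least $\frac25\cdot\frac12\cdot\frac34>\alpha$. Therefore $c\ge M\sqrt\nu/6400$, which proves the theorem when $\Lambda_0<1$.

*Step 3: a hidden common factor.* Suppose also that $\Lambda_0\ge1$. The standard basis of $\mathbb R^{2\nu}$ satisfies $\sum_i|P^\perp e_i|^2=\nu$, so at least one third of its vectors have $|P^\perp e_i|\ge1/2$. For some fixed $i$, the event $\mathcal B_i=\mathcal B\cap\{|P^\perp e_i|\ge1/2\}$ thus has probability at least $2/15$.

Let $A$ multiply coordinate $i$ by $\Lambda_0$ and fix the other coordinates. Replace $\Sigma$ by the Gram matrix of the vectors $Aa_j$. Equivalently, keep the $a_j$ and replace $(G,g)$ by $(GA,Ag)$, defining $P$ and $\mathcal B_i$ from the new matrix. Inequality (B.4) remains valid because it is conditional on the matrix and the vector.

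The density comparison for column $i$ shows that $\mathcal B_i$ now has probability at least $(2/15)\Lambda_0^{-\nu}$. On this event put $u=P^\perp e_i/|P^\perp e_i|$. The variable $\langle u,Ag\rangle$ is conditionally centered normal with standard deviation at least $\Lambda_0/2$. By (A.1), $|P^\perp Ag|\ge\Lambda_0\sqrt\nu/2$ with conditional probability at least $4^{-\nu}$.

If $1600c<M\Lambda_0\sqrt\nu/2$, the miss probability would be at least
$$
\tfrac34\cdot\tfrac2{15}(4\Lambda_0)^{-\nu}=\tfrac1{10}(12.5)^\nu\alpha>\alpha.
$$
Hence $c\gtrsim\sqrt\nu(m_*/\alpha)^{1/\nu}\ge\Gamma$. Letting $c\downarrow c^*$ completes the proof. ∎

## C The Leading Constant

*Proof of Theorem 3.3.* Set $x=2\log k/(\nu+p)$ and $\Delta=\sqrt{\nu(e^x-1)}$. For any $x'$,
$$
\Bigl|\frac{e^{x'}-1}{e^x-1}-1\Bigr|\le|e^{x'-x}-1|\,(1+1/x).
\tag{C.1}
$$
The right side tends to zero whenever $x'-x\to0$ and $x'/x\to1$. In particular, multiplying $k$ by a fixed constant changes $\Delta$ by a factor $1+o(1)$. Applying (A.2) and then letting $\eta\downarrow0$ gives $t_{\nu+p}(\alpha/k)\sim\Delta$. We show that $c^*\sim\Delta$.

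*Step 1: the upper bound.* If $k^{1/(\nu+p)}\le2\nu$, use Student–Bonferroni. Here $x\le2\log(2\nu)$, so $x'=2\log(k/\alpha)/\nu$ satisfies both conditions following (C.1). By (A.2), $c^*\le\{1+o(1)\}\Delta$.

Otherwise take $m=\lfloor\nu^pk^{\nu/(\nu+p)}\rfloor<k$ in (2.2). Then (2.3) and (A.2) give
$$
c^*\le\sqrt\nu\,k^{1/(\nu+p)}
\Bigl\{\Bigl(\frac{2\nu^p}{\alpha}\Bigr)^{1/\nu}+\frac{\kappa}{\nu^{3/2}}\Bigr\}
=\{1+o(1)\}\Delta.
$$

*Step 2: the lower bound.* Fix $0<\eta<0.1$. For a constant $K$ chosen below, put
$$
M=(k/K)^{1/(\nu+p)},\qquad
\pi_0=\eta^2M^{-p},\qquad
\tau^2=(1-2\eta)\nu(M^2-1).
$$
Eventually $M>1$, and (C.1) gives $\tau\sim\sqrt{1-2\eta}\,\Delta$. Let $\Sigma$ be diagonal, with independent standard deviations $\sigma_j$ equal to $M$ with probability $\pi_0$ and to one otherwise. Let $c$ exceed the minimax value in the diagonal model, and apply Lemma B.1 there.

Put $b=(1-\eta)\nu(1-M^{-2})/2$. If $s_j^2\ge1-\eta$, the likelihood ratio of $\sigma_j=M$ against $\sigma_j=1$ is at least $M^{-\nu}e^b$. This number is at most one because $1-M^{-2}\le2\log M$. Also, (A.1) gives $\Psi(\tau/M)\ge\gamma_\eta e^{-b}$ for some $\gamma_\eta>0$. By (B.3), every such index satisfies
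$$
\mathbb P(|Z_j|>\tau\mid Y,U)\ge\gamma_\eta\pi_0M^{-\nu}=\gamma_\eta\eta^2K/k.
$$
These events are conditionally independent. Choose $K=1/(\gamma_\eta\eta^3)$. The conditional miss probability then exceeds $1/2$ whenever at least $\eta k$ indices satisfy both $s_j^2\ge1-\eta$ and $w_j\le\tau$.

The ratios $s_j/\sigma_j$ have the law of $\sqrt{\chi_\nu^2/\nu}$, which tends to one in $L^p$. With probability $1-o(1)$, their $p$th powers sum to at most $(1+\eta)k$, and at most $\eta k$ indices have $s_j^2<1-\eta$. Moreover,
$$
\mathbb E\sum_{j:\sigma_j=M}s_j^p=\{1+o(1)\}\eta^2k.
$$
By Markov's inequality, $\|s\|_p^p\le(1+2\eta)k$ with probability at least $1-\eta-o(1)$.

Suppose $c^p(1+2\eta)\le(1-2\eta)\tau^p$. By (B.1), with probability at least $1/2-\eta-o(1)$, at least $2\eta k$ indices have $w_j\le\tau$, and at least $\eta k$ of these have $s_j^2\ge1-\eta$. The miss probability is then at least $0.2-o(1)$, a contradiction. Thus, eventually,
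$$
c>\Bigl(\frac{1-2\eta}{1+2\eta}\Bigr)^{1/p}\tau.
$$
Letting $\eta\downarrow0$ proves the lower bound in the diagonal model, and hence in the full model.

*Step 3: comparison with Student–Bonferroni.* With $x''=2\log k/\nu$, the opening argument gives $t_\nu(\alpha/k)^2\sim\nu(e^{x''}-1)$. Now
$$
\frac{e^{x''}-1}{e^x-1}=e^{x''-x}\,\frac{1-e^{-x''}}{1-e^{-x}},
$$
and the last fraction lies between one and $x''/x=1+p/\nu$. This proves (3.2). ∎

## D Tree-Score Correlation

Constants in this appendix may depend on $(J,\varepsilon,\alpha,p)$, and $k$ is sufficiently large. Write a vector in $\mathbb R^J$ as $x=(x_0,x')$ with $x'\in\mathbb R^\nu$.

**Lemma D.1 (Independent leaf noise).** *There are $\lambda\asymp1/H$, $n_0\asymp kH^{-\nu/2}$, and $\mathcal N\subseteq\{1,\ldots,k\}$ with the following properties. The columns of a matrix with $J$ independent $N_k(0,R_k)$ rows can be written as*
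$$
\mu_j+\sqrt\lambda\,\mathbf 1\{j\in\mathcal N\}\xi_j,
$$
*where the $\xi_j$ are independent $N_J(0,I)$ vectors, independent of $\mu=(\mu_1,\ldots,\mu_k)$. With probability at least $0.95$, the set*
$$
\mathcal G=\{j\in\mathcal N:\ \mu_{j0}\ge1,\ |\mu_j'|\le\sqrt\lambda\}
$$
*has at least $n_0$ elements.*

*Proof.* Conditional on the user's value and level, the released bits are independent with variance at least $q_\varepsilon(1-q_\varepsilon)$. Hence
$$
\operatorname{Var}\Bigl(\sum_vb_v\psi_v\Bigr)\gtrsim H\sum_vb_v^2.
$$
Each decomposition has at most one node per level, so $\operatorname{Var}(S_r)\lesssim H^2$. Also $\omega_r^2+(1-\omega_r)^2\ge1/2$. There is therefore $\lambda\asymp1/H$ such that
$$
x^\top R_kx\ge\lambda\sum_rd_rx_r^2
\tag{D.1}
$$
whenever each of $\mathcal D_r^-$ and $\mathcal D_r^+$ contains at least $d_r$ nodes used by no other rank in the support of $x$.

Put $h=\lfloor H/2\rfloor$. Call a residue modulo $2^h$ *regular* if it is odd and its $h$ binary digits include at least $h/3$ zeros and $h/3$ ones. The proportion of regular residues tends to $1/2$. For each regular residue $a$, let
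$$
\mathcal N_a=\{1\le r<2^{H-1}:r\equiv a\pmod{2^h}\}.
$$
Each class has $l=2^{H-1-h}$ elements. Their union $\mathcal N$ has size of order $k$.

A node can be used by rank $r$ only if the cut after the first $r$ leaves splits its parent. For odd $r$, the two leaves adjacent to the cut are siblings. One belongs to each decomposition, and no other rank uses them. By (D.1),
$$
R'=R_k-\lambda\operatorname{diag}(\mathbf 1_{\mathcal N})\succeq0.
$$
Giving $\mu$ independent $N_k(0,R')$ rows proves the representation.

Distinct ranks in one class cut distinct aligned blocks of $2^h$ leaves. Strictly inside its block, $\mathcal D_r^-$ has one node for each one among the last $h$ digits of $r$, and $\mathcal D_r^+$ has at least one node for each zero. No other rank in the class uses these nodes. Thus (D.1) applies with $d_r\ge h/3$ to vectors supported on $\mathcal N_a$. The corresponding block of $R'$ is at least $\lambda(h/3-1)I\succeq\lambda_0I$, for a constant $\lambda_0>0$.

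Within a fixed class we may consequently write $\mu_j=\sqrt{\lambda_0}\,\zeta_j+\widetilde\mu_j$. Here the $\zeta_j$ are independent standard Gaussian vectors, independent of $\widetilde\mu$, and $\mathbb E|\widetilde\mu_j|^2\le J$. By Markov's inequality, with probability at least $0.99$, half the class has $|\widetilde\mu_j|^2\le200J$.

Given $\widetilde\mu$, these indices independently satisfy $1\le\mu_{j0}\le2$ and $|\mu_j'|\le\sqrt\lambda$, each with probability $\gtrsim\lambda^{\nu/2}$. Since $l\lambda^{\nu/2}\to\infty$, Chebyshev's inequality shows that $\#(\mathcal G\cap\mathcal N_a)\gtrsim l\lambda^{\nu/2}$ with probability at least $0.98$. By Markov's inequality again, this holds for at least half the classes with probability at least $0.96$. Summing over those classes proves the lemma. ∎

*Proof of Theorem 4.1.* The upper bounds follow from $c_{\rm SW}(R_k)\le t_\nu(\alpha/k)$ and $c^*(R_k)\le c^*$.

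For the Student–Wishart lower bound, take unit scales, represent $(Z_j,Y_j)$ by Lemma D.1, and condition on $\mu$. Let $j\in\mathcal G$ and $t\ge\sqrt{\nu/\lambda}$. The density of $Y_j$ on the centered ball of radius $\sqrt\nu/t$ is at least $e^{-2}(2\pi\lambda)^{-\nu/2}$. Independently, $Z_j>1$ with probability at least $1/2$. Hence
$$
\mathbb P(|Z_j|/s_j>t\mid\mu)\gtrsim H^{\nu/2}t^{-\nu}.
$$
These events are conditionally independent. When $\#\mathcal G\ge n_0$, their probabilities sum to at least a constant times $kt^{-\nu}$. Taking $t$ to be a sufficiently small multiple of $k^{1/\nu}$ makes the exceedance probability at least $0.95/2>\alpha$. Thus $c_{\rm SW}(R_k)\gtrsim k^{1/\nu}$.

For the minimax lower bound, put $M=(n_0/8)^{1/(\nu+p)}$. Multiply the columns by independent scales $\sigma_j$, equal to $M$ with probability $M^{-p}$ and to one otherwise. Let $c>c^*(R_k)$ and apply Lemma B.1. Since $\mathbb E\|s\|_p^p\lesssim k$, there is a constant $C$ such that, with probability at least $0.4$,
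$$
\#\mathcal G\ge n_0
\qquad\text{and}\qquad
\#\{j:w_j>M\}\le Cc^pk/M^p.
\tag{D.2}
$$

Conditional on $(\mu,Y,U)$, the pairs $(\sigma_j,Z_j)$ are independent. For $j\in\mathcal G$, the likelihood ratio of the large scale at $Y_j=y$ is
$$
M^{-\nu}\exp\Bigl\{\frac{|y-\mu_j'|^2-|y/M-\mu_j'|^2}{2\lambda}\Bigr\}\ge e^{-1/2}M^{-\nu}.
$$
The inequality holds because convexity gives $|y/M-\mu_j'|\le\max(|y-\mu_j'|,|\mu_j'|)$. If $\sigma_j=M$ and $\xi_{j0}>0$, then $Z_j>M$. By (B.3),
$$
\mathbb P(Z_j>M\mid\mu,Y,U)\ge\tfrac14M^{-\nu-p}=2/n_0.
$$

If $Cc^pk/M^p\le n_0/2$, then on (D.2) at least $n_0/2$ indices in $\mathcal G$ have $w_j\le M$. The miss probability would be at least $0.4(1-e^{-1})>\alpha$. Therefore
$$
c\gtrsim M(n_0/k)^{1/p}
\asymp k^{1/(\nu+p)}H^{-\frac\nu2\left(\frac1{\nu+p}+\frac1p\right)}
\ge k^{1/(\nu+p)}H^{-J/2}.
$$
Since $H\asymp\log k$, this completes the proof. ∎
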